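# Existence and Optimal Lipschitz Constants of Stable Regularizations for Quasi-Variational Problems

Claude

*Autonomous unpublished manuscript*

Consider a parametric quasi-variational problem on a closed convex subset $K$, not a singleton, of a Banach space. A stable regularization is a set-valued map which lies between the exact and the $r$-approximate solutions and is closed and lower semicontinuous for the norm topology. First, we prove that $K$ is not locally compact if and only if every problem with metric parameter space and continuous gap function has such a map for every $r>0$. Then we take $K$ compact and consider solvable problems with convex parameter set and 1-Lipschitz gap function. If stable regularizations exist for all $r$, they can be chosen Hausdorff–Lipschitz with constant $8N(K,r)$, where $N$ is the packing number. On every compact convex set this bound is optimal, up to absolute constants multiplying $N$ and $r$. Finally, for single-valued approximate solutions no computable bound exists, already for uniquely solvable problems with five variables and two parameters.

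*Keywords:* Quasi-variational problem, approximate solution, closed map, lower semicontinuous map, Lipschitz map, metric entropy

*2020 Mathematics Subject Classification:* 49J40, 49K40, 49J53, 54C60

## 1. Introduction

Variational and quasi-variational inequalities, equilibrium problems and generalized Nash games share a common format. Let $K$ be a closed convex subset of a real Banach space $U$ and let $T$ be a space of parameters. Given a real function $f$ on $T\times K\times K$ and a set-valued map $S$ from $T\times K$ to $K$, one considers

$$(QVP)(t)\qquad \text{find } u\in S(t,u) \text{ such that } f(t,u,w)\le 0\quad \forall\, w\in S(t,u).$$

The solution map $\mathcal Q$ is closed under mild assumptions, but it can fail to be lower semicontinuous even for linear data. Both properties matter when $(QVP)(t)$ is the lower level of a hierarchical problem. For this reason Lignola and Morgan [15] looked for approximate solutions having the two properties together. One of their candidates is

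$$\mathcal Q_r(t)=\{u\in K:\ d(u,S(t,u))\le r \text{ and } f(t,u,w)\le r\ \ \forall\, w\in S(t,u)\}.$$

Their result on $\mathcal Q_r$ [15, Corollary 5.6] requires a convex graph for $S$ and strict quasi-convexity of $f$ in the pair $(u,w)$. Convexity conditions also underlie the results of Morgan–Raucci [18] on social Nash equilibria, and those of Li–Li [14] and Anh–Khanh–Tam [2] on continuity and Hölder continuity of approximate equilibria. Regularizations of hierarchical problems are developed further in [16] and [17].

Here we do not prescribe the form of the approximate solutions. We call *$r$-regularization* any map $R$ such that

$$\mathcal Q(t)\subseteq R(t)\subseteq \mathcal Q_r(t)\qquad\forall\, t\in T,$$

and we call it *stable* if it is closed and lower semicontinuous. We ask on which sets $K$ stable regularizations always exist, and how regular they can be made. The data enter only through the gap function $g$, whose sublevel sets are the sets $\mathcal Q_r(t)$. No convexity or monotonicity of $f$ or $S$ is assumed. The answers are the following.

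- If $K$ is not locally compact, $T$ is metric and $g$ is continuous, then stable $r$-regularizations exist for all $r>0$. This fails on every locally compact $K$ with more than one point (Corollary 3.4).
- Let $K$ be compact and $T$ convex. If a solvable problem with 1-Lipschitz gap has stable $r$-regularizations for all $r>0$, then it has Lipschitz ones with constant $8N(K,r)$, where $N$ is the packing number. The bound depends neither on the problem nor on the dimension of $T$, which may be infinite (Corollaries 4.3 and 5.4).
- On every compact convex $K$, one such problem requires a constant of at least $\frac14N(K,Cr)-1$ for all $r>0$, where $C$ is absolute (Theorem 5.2).
- For uniquely solvable problems with 1-Lipschitz gap, $K=[0,1]^5$ and $T=[0,1]^2$, the upper bound above is of order $r^{-5}$. The corresponding constant for single-valued selections of $\mathcal Q_r$ has no computable bound (Theorem 6.1).

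The closest earlier results concern the outer approximation of upper semicontinuous maps by continuous or locally Lipschitz ones. For convex values see Aseev [3], Aubin–Cellina [4] and De Blasi [8], and for compact connected values see Benassi–Gavioli [7]. To our knowledge, the optimal Lipschitz constant has not been determined before, and the possibility of dropping all conditions on the values when $K$ is not locally compact has not been observed.

Section 2 fixes the notation. Section 3 deals with existence, Sections 4 and 5 with the upper and lower bounds, and Section 6 with single-valued approximate solutions.

## 2. Notations and background

Throughout, $K$ is closed and convex and has at least two points. The space $T$ is metric, and $T\times K$ carries the sum of the two distances. We write $B(A,r)=\{x: d(x,A)\le r\}$, with $d(x,\emptyset)=+\infty$, and $d(A,A')$ for the infimum of the distances between points of $A$ and $A'$.

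A set is *$\varepsilon$-separated* if its points are at mutual distance at least $\varepsilon$. For compact $K$, the *packing number* $N(K,\varepsilon)$ is the largest cardinality of an $\varepsilon$-separated subset of $K$.

Let $R$ be a set-valued map from $T$ to $K$, possibly with empty values. It is *closed* if its graph $G(R)$ is closed. It is *lower semicontinuous* if $\{t: R(t)\cap V\neq\emptyset\}$ is open for every open $V$. It is *$\lambda$-Lipschitz* if its values are nonempty and closed and

$$R(t)\subseteq B\big(R(t'),\lambda\, d(t,t')\big)\qquad\forall\, t,t'\in T.$$

Lipschitz maps are stable.

We assume that $S$ has nonempty closed values and that $f(t,u,u)=0$. The *gap function* is

$$g(t,u)=\max\Big\{d(u,S(t,u)),\ \sup_{w\in S(t,u)}f(t,u,w)\Big\},$$

so that $\mathcal Q_r(t)=\{u\in K: g(t,u)\le r\}$ and $\mathcal Q=\mathcal Q_0$. The problem is *solvable* if $\mathcal Q(t)\ne\emptyset$ for all $t$.

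By Berge's theorem, $g$ is continuous if $f$ is continuous and $S$ is lower semicontinuous, closed and subcontinuous, as in [15]. If $K$ is bounded and $f$ and $S$ are Lipschitz, then $g$ is Lipschitz.

All our counterexamples come from two constructions.

**Example 2.1.** Let $a\in K$ and let $G\subseteq T\times K$ be nonempty and closed. Put

$$f(t,u,w)=\|u-a\|-\|w-a\|,\qquad S(t,u)=K\cap B\big(u,d((t,u),G)\big).$$

The function $f$ is Lipschitz, monotone, convex in $u$ and concave in $w$. The map $S$ is convex-valued and 2-Lipschitz. The supremum of $f$ over $S(t,u)$ is attained by moving from $u$ towards $a$, so

$$g(t,u)=\min\{\|u-a\|,\ d((t,u),G)\}.$$

Thus $g$ is 1-Lipschitz and $G(\mathcal Q)=G\cup(T\times\{a\})$.

**Example 2.2.** Let $\varphi:T\to K$ be continuous and let $g_0(t,u)=d((t,u),G(\varphi))$. Put $S(t,u)=K$ and $f(t,u,w)=g_0(t,u)-g_0(t,w)$. Then $g=g_0$ is 1-Lipschitz and $\mathcal Q(t)=\{\varphi(t)\}$.

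## 3. Existence of stable regularizations

We start with a version of Klee's construction of a closed ray in a noncompact convex set [12].

**Lemma 3.1.** *Suppose that $K$ is not locally compact, and let $K_0=K\cap B(x,\rho)$ with $x\in K$ and $\rho>0$. There is a continuous map $e:[1,+\infty[\,\to K_0$ such that $(e(s_n))_n$ never converges when $s_n\to+\infty$.*

**Proof.** Every bounded subset of $K$ is mapped into $K_0$ by a homothety centered at $x$. Hence $K_0$ is not compact and, being complete, is not totally bounded. Since $K_0$ is bounded, there is $\theta>0$ such that no finite dimensional subspace $E$ satisfies $K_0\subseteq B(E,\theta)$.

Choose inductively $x_n\in K_0$ with $d(x_n,E_{n-1})\ge\theta$, where $E_0=\{0\}$ and $E_n=\operatorname{span}\{x_1,\dots,x_n\}$. Put $e(n+\alpha)=(1-\alpha)x_n+\alpha x_{n+1}$ for $\alpha\in[0,1]$. This point is at distance at least $\alpha\theta$ from $E_n$ and at most $2\rho\alpha$ from $x_n$. Therefore

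$$d(e(n+\alpha),E_{n-1})\ge\max\{\alpha\theta,\ \theta-2\rho\alpha\}\ge\frac{\theta^2}{\theta+2\rho}.$$

It follows that $\|e(s)-e(s')\|\ge\theta^2/(\theta+2\rho)$ whenever $s'\le s-2$. $\square$

The next lemma provides bump functions without local maxima. A related smooth phenomenon in Hilbert space is the approximation by functions without critical points [5].

**Lemma 3.2.** *Suppose that $K$ is not locally compact, and let $V\ne\emptyset$ be relatively open in $K$. There is a continuous function $\kappa_V:K\to[0,1]$, positive exactly on $V$, such that every $u\in\operatorname{cl}V$ is a limit of points $v\in V$ with $\kappa_V(v)>\kappa_V(u)$.*

**Proof.** Let $\mu(u)=\min\{1,d(u,K\setminus V)\}$. It suffices to find a continuous function $h\ge1/\mu$ on $V$ with no local minimum point. Indeed, we can then take $\kappa_V=1/h$ on $V$ and $\kappa_V=0$ elsewhere. This function is continuous because $0\le\kappa_V\le\mu$.

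The components of $V$ are relatively open and polygonally connected, so we may define $h$ on each component $V_0$ separately. Let $\Delta(u,v)$ be the infimum of the arc length integrals $\int_\gamma\mu^{-2}$ over the polygonal paths $\gamma$ from $u$ to $v$ in $V_0$. This distance induces the norm topology on $V_0$. Since $\mu$ is 1-Lipschitz and $\mu\le1$,

$$\Delta(u,v)\ge\|u-v\|,\qquad \Delta(u,v)\ge|1/\mu(u)-1/\mu(v)|.$$

Choose a set $K_0=K\cap B(x,\rho)\subseteq V_0$ on which $1/\mu$ is bounded by a number $M$, and let $e$ be given by Lemma 3.1. Put

$$h(u)=M+\inf_{s\ge1}\big\{\Delta(u,e(s))+1/s\big\}.$$

Then $h$ is continuous and $h\ge1/\mu$. Fix $u\in V_0$ and a minimizing sequence $(s_n)_n$. After passing to a subsequence, one of two cases occurs.

In the first case $e(s_n)\to u$. By Lemma 3.1 the sequence $(s_n)_n$ is bounded, and we may assume that $s_n\to s$. Then $u=e(s)$ and $h(u)=M+1/s$. For $s'>s$ we have $h(e(s'))\le M+1/s'<h(u)$, and $e(s')\to u$ as $s'\downarrow s$.

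In the second case $\|u-e(s_n)\|\ge\eta_0>0$ for all $n$. Given $\eta\in\,]0,\eta_0[$, choose $n$ and a path $\gamma$ from $u$ to $e(s_n)$ with

$$M+\int_\gamma\mu^{-2}+1/s_n<h(u)+\eta.$$

Let $v$ be a point of $\gamma$ with $\|v-u\|=\eta$. The part of $\gamma$ preceding $v$ contributes at least $\eta$ to the integral, so $h(v)<h(u)$.

In both cases $u$ is not a local minimum point. $\square$

**Theorem 3.3.** *Suppose that:*

*i) $K$ is not locally compact and $T$ is a metric space;*

*ii) $F$ is closed and $W$ is open in $T\times K$, with $F\subseteq W$.*

*Then there is a closed and lower semicontinuous map $R$ with $F\subseteq G(R)\subseteq W$.*

**Proof.** Let $\omega(z)=\min\{1,d(z,(T\times K)\setminus W)\}$. For $n\ge1$ put

$$F_n=\{z\in F:\ 2^{-n}\le\omega(z)\le2^{1-n}\},\qquad\delta_n=2^{-n-2}.$$

The sets $F_n$ cover $F$. By paracompactness, $K$ has a locally finite open cover $\mathcal V_n$ by sets of diameter at most $\delta_n$. For $V\in\mathcal V_n$, let $T_{n,V}$ be the projection on $T$ of $F_n\cap(T\times V)$. Whenever it is nonempty, put

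$$Z_{n,V}=\{(t,u)\in T\times\operatorname{cl}V:\ d(t,T_{n,V})\le\delta_n\kappa_V(u)\}.$$

Let $G(R)$ be the union of all these sets.

*Step 1. The inclusions.* The set $Z_{n,V}$ contains $F_n\cap(T\times V)$, so $F\subseteq G(R)$. Every $z\in Z_{n,V}$ satisfies $d(z,F_n)\le2\delta_n=2^{-n-1}$. Since $\omega$ is 1-Lipschitz,

$$d(z,F)\le2^{-n-1},\qquad 2^{-n-1}\le\omega(z)\le2^{2-n}.\tag{1}$$

In particular $G(R)\subseteq W$.

*Step 2. Closedness.* For fixed $n$, the sets $Z_{n,V}$ form a locally finite family of closed sets, so their union $Z_n$ is closed. Let $z_k\in Z_{n_k}$ converge to $z$. If $(n_k)_k$ were unbounded, (1) would give $z\in F$ and $\omega(z)=0$, contradicting $F\subseteq W$. So $(n_k)_k$ is bounded and $z\in G(R)$.

*Step 3. Lower semicontinuity.* Let $(t,u)\in Z_{n,V}$. By Lemma 3.2, there are points $v\in V$ arbitrarily close to $u$ with $d(t,T_{n,V})<\delta_n\kappa_V(v)$. Each such $v$ belongs to $R(t')$ for all $t'$ near $t$. $\square$

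**Corollary 3.4.** *The following conditions are equivalent:*

*i) $K$ is not locally compact;*

*ii) every problem on $K$ with metric parameter space and continuous gap function has a stable $r$-regularization for every $r>0$.*

*When they hold, the regularization can be chosen to contain $\mathcal Q_{r'}$, for any given $r'\in[0,r[$.*

**Proof.** If *i)* holds, apply Theorem 3.3 with $F=\{g\le r'\}$ and $W=\{g<r\}$.

Conversely, let $K$ be locally compact and take $a\ne b$ in $K$. Example 2.1 with $T=[0,1]$ and $G=\{(0,b)\}$ gives

$$\mathcal Q_r(t)=\{u\in K:\ \|u-a\|\le r\ \text{ or }\ \|u-b\|\le r-t\}.\tag{2}$$

Let $r<\min\{1,\|a-b\|/2\}$ be so small that $K\cap B(b,r)$ is compact, and suppose that $R$ is a stable $r$-regularization. Consider the set of those $t$ for which $R(t)$ meets $B(b,r)$. It is closed by compactness. It is open by lower semicontinuity, since $B(a,r)$ and $B(b,r)$ are at positive distance. It contains $0$ but not $1$, which is impossible. $\square$

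**Remark 3.5.** Condition *i)* holds whenever $U$ is infinite dimensional and $K$ has nonempty interior. The stability obtained is the one required in [15, Corollary 5.6], namely closedness and lower semicontinuity for the norm topology. It cannot be improved to Hausdorff continuity. Indeed, for problem (2) with $r<\min\{1,\|a-b\|/2\}$, on any $K$, the function $t\mapsto d(b,R(t))$ must jump over the interval $]r,\|a-b\|-r[$.

## 4. Lipschitz stability of regularizations

In this section $K$ is compact and $T$ is a convex subset of a normed space. We consider a map $F$ from $T$ to $K$ which satisfies

$$(H)\qquad F \text{ is closed with nonempty values, and is lower semicontinuous or connected-valued.}$$

We write $F(A)=\bigcup_{t\in A}F(t)$, and $|\gamma|$ for the length of a polygonal path $\gamma$.

**Lemma 4.1.** *Let $F$ satisfy $(H)$, and let $s,s'\in T$ and $\varepsilon>0$. Every $u\in F(s)$ is joined to a point of $F(s')$ by a polygonal path in $K\cap B(F([s,s']),\varepsilon)$ of length at most $4\varepsilon N(K,2\varepsilon)$.*

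**Proof.** The set $A=F([s,s'])$ is compact. Let $A_0$ consist of the points reached from $u$ by finite chains in $A$ with steps shorter than $2\varepsilon$, and let $A_1=A\setminus A_0$. Since $d(A_0,A_1)\ge2\varepsilon$, both sets are compact and relatively open in $A$.

The set $I=\{t\in[s,s']:F(t)\cap A_0\ne\emptyset\}$ is closed and contains $s$. It is also open in $[s,s']$. This is clear if $F$ is lower semicontinuous. If $F$ is connected-valued, the complement of $I$ is the closed set $\{t\in[s,s']:F(t)\cap A_1\ne\emptyset\}$. Hence $s'\in I$.

Take a chain $u=u_0,\dots,u_m\in F(s')$ with $m$ minimal. Then $u_0,u_2,u_4,\dots$ are $2\varepsilon$-separated, so $m\le2N(K,2\varepsilon)$. The polygonal path through the points $u_i$ has the required properties. $\square$

We now let a point follow these paths at constant speed while the parameter moves. Each time it reaches the end of a path, it starts a new one directed to the current value of $F$. The inequality (3) below keeps its delay bounded.

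**Theorem 4.2.** *Suppose that:*

*i) $K$ is compact and $T$ is a convex subset of a normed space;*

*ii) $F$ satisfies $(H)$.*

*Then, for all $\delta,\varepsilon>0$, there is a $\lambda$-Lipschitz map $R$ from $T$ to $K$, with $\lambda=4\varepsilon N(K,2\varepsilon)/\delta$, such that*

$$F(t)\subseteq R(t)\subseteq B\big(F(T\cap B(t,2\delta)),\varepsilon\big)\qquad\forall\, t\in T.$$

**Proof.** For $s\in T$ put $V(s)=K\cap B(F(T\cap B(s,\delta)),\varepsilon)$. Let $R_0(t)$ be the set of points $u$ for which there are $s\in T$ and a polygonal path $\gamma$ in $V(s)$, from $u$ to a point of $F(s)$, such that

$$\lambda\|t-s\|+|\gamma|\le\lambda\delta.\tag{3}$$

Put $R(t)=\operatorname{cl}R_0(t)$. Taking $s=t$ and a constant path gives the first inclusion. The second holds because $u\in V(s)$ and $\|t-s\|\le\delta$.

By subdividing segments of $T$, it suffices to prove the following claim: if $u\in R_0(t)$ and $h=\|t'-t\|\le\delta$, then some $u'\in R_0(t')$ satisfies $\|u-u'\|\le\lambda h$. Let $s$ and $\gamma$ be as in (3).

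Suppose first that $|\gamma|\ge\lambda h$. Let $u'$ be the point of $\gamma$ at arc length $\lambda h$ from $u$. The same $s$ and the remaining part of $\gamma$ satisfy (3) at $t'$.

Suppose now that $|\gamma|<\lambda h$. Choose $s'\in[t,t']$ with $\lambda\|s'-t\|=|\gamma|$. By (3) we have $\|s'-s\|\le\delta$. Hence Lemma 4.1 joins the end point of $\gamma$ to $F(s')$ by a path $\gamma'$ in $V(s')$ with $|\gamma'|\le\lambda\delta$. Follow $\gamma'$ for the length $\min\{|\gamma'|,\lambda\|t'-s'\|\}$. Let $u'$ be the point reached and $\gamma''$ the remaining part. Then

$$\lambda\|t'-s'\|+|\gamma''|=\max\{|\gamma'|,\lambda\|t'-s'\|\}\le\lambda\delta,$$

so $u'\in R_0(t')$. Moreover $\|u-u'\|\le|\gamma|+\lambda\|t'-s'\|=\lambda h$. $\square$

**Corollary 4.3.** *Let $r\ge0$ and suppose that:*

*i) $K$ is compact, $T$ is a convex subset of a normed space, and the problem is solvable;*

*ii) $|g(t,u)-g(t',u')|\le L_1\|t-t'\|+L_2\|u-u'\|$ on $T\times K$, with $L_1,L_2>0$;*

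*iii) there is a stable $r$-regularization, or $r=0$ and all the sets $\mathcal Q(t)$ are connected.*

*Then, for every $\eta>0$, there is an $(r+\eta)$-regularization which is Lipschitz with constant*

$$\frac{8L_1}{L_2}\,N\Big(K,\frac{\eta}{L_2}\Big).$$

*If ii) is replaced by uniform continuity of $g$, a Lipschitz $(r+\eta)$-regularization still exists.*

**Proof.** Let $F$ be the given regularization, or $F=\mathcal Q$ in the connected case. Then $(H)$ holds. Apply Theorem 4.2 with $\delta=\eta/(4L_1)$ and $\varepsilon=\eta/(2L_2)$. On $G(R)$ we get $g\le r+2L_1\delta+L_2\varepsilon=r+\eta$. If $g$ is only uniformly continuous, take $\delta$ and $\varepsilon$ small enough. $\square$

**Remark 4.4.** If a leader has an $L$-Lipschitz cost $J$ on $T\times K$ and $R$ is $\lambda$-Lipschitz, then the pessimistic and optimistic values $\max_{u\in R(t)}J(t,u)$ and $\min_{u\in R(t)}J(t,u)$ are $L(1+\lambda)$-Lipschitz in $t$. Corollary 4.3 thus gives an a priori constant for both regularized hierarchical problems.

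## 5. Optimality of the Lipschitz constant

A *$\rho$-snake* with vertices $y_0,\dots,y_m$ is a polygonal path whose links $I_i=[y_{i-1},y_i]$ satisfy $d(I_i,I_j)\ge\rho$ whenever $|i-j|\ge2$. Long paths of this kind in a cube are a classical source of lower bounds for fixed point problems [10]. We need them in an arbitrary compact convex set, with constants independent of the dimension and of the norm.

We use two combinatorial results.

- The vertices of a finite connected graph can be listed, each exactly once, so that consecutive ones are at graph distance at most 3 [11].
- (Lovász local lemma, [1, Corollary 5.1.2].) Consider finitely many events of probability at most $p$, each mutually independent of all but at most $b$ of the others. If $\mathrm e\,p\,(b+1)\le1$, then with positive probability none of them occurs.

**Theorem 5.1.** *There is an absolute constant $c\in\,]0,1[$ such that every compact convex subset $K$ of a Banach space contains, for every $\varepsilon>0$, a $c\varepsilon$-snake with $N(K,\varepsilon)$ vertices.*

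**Proof.** By scaling we take $\varepsilon=1$. We may assume that $N=N(K,1)\ge2$.

*Step 1. A box inside $K$.* The set $Z=K-K$ is compact, convex and symmetric. Starting from $E_0=\{0\}$, choose for $i=1,2,3$ a point $v_i\in Z$ at maximal distance $h_i$ from $E_{i-1}$, and put $E_i=E_{i-1}+\mathbb Rv_i$. Subtracting from $v_i$ a nearest point of $E_{i-1}$, we obtain $w_i$ with

$$\|w_i\|=d(w_i,E_{i-1})=h_i.$$

We have $h_1\ge h_2\ge h_3$ and $h_1\ge1$. Also $w_1=v_1$ and $w_2=v_2-\alpha v_1$ with $|\alpha|\le2$, so $w_2\in3Z$.

Every $v\in Z$ can be written as

$$v=\alpha w_1+\beta w_2+w,\qquad\|w\|\le h_3,\quad|\beta|\le2,\quad|\alpha|\le4.\tag{4}$$

Indeed, let $\alpha w_1+\beta w_2$ be any nearest point to $v$ in $E_2$, with $\beta=0$ if $h_2=0$. Then $|\beta|h_2=d(v-w,E_1)\le2h_2$, and $|\alpha|h_1\le\|v\|+2h_2+h_3\le4h_1$. Applying this to $v_3$ gives $w_3\in11Z$.

Write $w_i/11=k_i'-k_i$ with $k_i,k_i'\in K$. Put $z=(k_1+k_2+k_3)/3$ and $e_i=w_i/h_i$, omitting the vectors $e_i$ for which $h_i=0$. By convexity,

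$$z+\sum_i s_ie_i\in K\qquad\text{whenever } 0\le s_i\le h_i/33.\tag{5}$$

For $x=\sum_i s_ie_i$ with real coefficients, we obtain successively $|s_3|\le\|x\|$, $|s_2|\le2\|x\|$ and $|s_1|\le4\|x\|$. Hence

$$\Big\|\sum_i s_ie_i\Big\|\ge\frac14\max_i|s_i|.\tag{6}$$

*Step 2. The case $h_3\le1/8$.* Translate a 1-separated set of $N$ points of $K$ into $Z$. Associate with each point the pair $(\alpha h_1,\beta h_2)$ given by (4). Two such pairs cannot lie in the same square of side $1/4$, since the points would then be at distance at most $3/4$. Therefore

$$N\le(32h_1+1)(16h_2+1)\le561\,h_1\max\{1,h_2\}.$$

The grid of mesh $1/20000$ in the rectangle $[0,h_1/33]\times[0,h_2/33]$ has at least $606\,h_1\max\{1,h_2\}$ nodes. Run through it row by row, in alternating directions, and stop after $N$ nodes. Nonconsecutive edges of this path are at least one mesh apart in the maximum norm. By (5) and (6), its image under $(s_1,s_2)\mapsto z+s_1e_1+s_2e_2$ is a $1/80000$-snake in $K$.

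*Step 3. The case $h_3>1/8$: a random path.* Let $X\subseteq K$ be 1-separated with $N$ points. The open unit balls centered in $X$ cover the connected set $K$. So the graph joining the points of $X$ at distance less than 2 is connected, and we can write $X=\{x_1,\dots,x_N\}$ with $\|x_{i+1}-x_i\|\le6$.

Let $M$ be the largest cardinality of $X\cap B(x,14)$ for $x\in X$, attained at $x^*$. Let $Y_1\subseteq K$ be the image of $X\cap B(x^*,14)$ under the homothety with center $x^*$ and ratio $1/56$. It has $M$ points, is $1/56$-separated and has diameter at most $1/2$.

Put $q=10^{12}$, $\sigma=1/(1600q)$ and

$$Y_2=\Big\{z+\frac{n_1e_1+n_2e_2+n_3e_3}{400q}:\ n_i\in\{0,\dots,q-1\}\Big\}.$$

By (5) and (6), $Y_2$ is a $\sigma$-separated subset of $K$ with $q^3$ points. Its diameter is at most $3/400$. Since $1/56-3/400>\sigma$, the set $Y=Y_1+Y_2$ has $Mq^3$ points and is $\sigma$-separated. Its diameter is at most 1.

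Choose $\eta_1,\dots,\eta_N$ independently and uniformly in $Y$. Put $p_i=x_i+\eta_i$ and $J_i=[p_i,p_{i+1}]$. Then $p_i/3\in K$, and each $J_i$ has length at most 7. For each unordered pair of indices with $|i-j|\ge2$, let $A_{ij}$ be the event $d(J_i,J_j)<\sigma/8$. If none of these events occurs, the points $p_i/3$ are the vertices of a $\sigma/24$-snake in $K$.

*Step 4. Application of the local lemma.* We have $J_i\subseteq[x_i,x_{i+1}]+\operatorname{conv}Y$. Hence $A_{ij}$ is empty unless $\|x_i-x_j\|\le6+6+1+1=14$, and each index occurs in at most $M$ nonempty events.

The event $A_{ij}$ depends only on $\eta_i,\eta_{i+1},\eta_j,\eta_{j+1}$. An event sharing one of these variables has an index in $\{i-1,i,i+1,j-1,j,j+1\}$. There are at most $6M$ such nonempty events, including $A_{ij}$.

Let $k=56/\sigma=89600q$ and divide each link into $k$ equal parts. Every point of a link is within $\sigma/16$ of a division point. So $A_{ij}$ implies that, for some $\alpha,\beta\in\{0,1/k,\dots,1\}$,

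$$\|(1-\alpha)p_i+\alpha p_{i+1}-(1-\beta)p_j-\beta p_{j+1}\|<\sigma/4.$$

Fix $\alpha$ and $\beta$. The four indices are distinct, and one of $\eta_i,\eta_{i+1}$ has coefficient at least $1/2$. Given the other variables, the inequality confines it to an open ball of radius $\sigma/2$, which contains at most one point of $Y$. Thus $A_{ij}$ has probability at most

$$p=\frac{(k+1)^2}{Mq^3}\le\frac{10^{10}}{Mq}=\frac1{100M}.$$

Since $6\mathrm eMp<1$, the local lemma applies. The theorem follows with $c=10^{-17}$. $\square$

**Theorem 5.2.** *Let $K$ be compact with diameter $D$, and put $T=[0,D]$ and $C=16/c$. There is a problem of the form given in Example 2.1 such that:*

*i) its gap function is 1-Lipschitz and all its solution sets are nonempty and connected;*

*ii) for every $r>0$, every $\lambda$-Lipschitz $r$-regularization satisfies $\lambda\ge\frac14N(K,Cr)-1$.*

**Proof.** Fix $a\in K$. For $j\ge1$ put $t_j=2^{-j}D$. By Theorem 5.1, $K$ contains a $t_j$-snake $\Gamma_j$ with $N_j=N(K,t_j/c)$ vertices. Let $b_j$ be a point of $\Gamma_j$ nearest to $a$, and put $G_j=\Gamma_j\cup[a,b_j]$. Apply Example 2.1 to the closed set

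$$G=(\{0\}\times K)\cup\bigcup_{j\ge1}(\{t_j\}\times G_j).$$

Then $\mathcal Q(0)=K$, $\mathcal Q(t_j)=G_j$, and $\mathcal Q(t)=\{a\}$ for all other $t$. This proves *i)*.

If $r\ge D/16$, then $N(K,Cr)=1$ and *ii)* is trivial. Otherwise choose $j$ with $8r<t_j\le16r$. Then $N_j\ge N(K,Cr)$, and we may assume that $N_j\ge2$. The interval $[t_j,t_j+2r]$ lies in $T$, at distance greater than $r$ from $0$ and from every other $t_i$. Hence

$$\mathcal Q_r(t)\subseteq B(G_j,r)\quad\text{for } t\in[t_j,t_j+2r],\qquad\mathcal Q_r(t_j+2r)\subseteq B(a,r).\tag{7}$$

Let $I_1,\dots,I_{N_j-1}$ be the links of $\Gamma_j$, with $b_j\in I_l$. Reversing their order if necessary, we may assume that $l\ge N_j/2$. Every $x\in[a,b_j]$ has $b_j$ as a nearest point in $\Gamma_j$. So, for $|i-l|\ge2$,

$$d(x,I_i)\ge\max\{\|x-b_j\|,\ t_j-\|x-b_j\|\}\ge t_j/2>4r.$$

Put $P_l=I_l\cup[a,b_j]$ and $P_i=I_i$ for $i\ne l$. These sets cover $G_j$, and nonconsecutive ones are more than $4r$ apart.

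Let $R$ be a $\lambda$-Lipschitz $r$-regularization and take an integer $n>2\lambda$. Since $R$ has compact values, starting from $u_0\in I_1\subseteq R(t_j)$ we can choose

$$u_k\in R(t_j+2rk/n),\qquad\|u_k-u_{k-1}\|\le2r\lambda/n\le r\qquad(k=1,\dots,n).$$

By (7), each $u_k$ can be given a label $i$ with $d(u_k,P_i)\le r$, so that $u_0$ has label 1 and $u_n$ has label $l$. The sets corresponding to two successive points are at most $3r$ apart, so successive labels differ by at most 1.

The chain therefore visits the odd labels $1,3,5,\dots$ not exceeding $l$, for the first time in this order. Two points whose labels differ by 2 are more than $2r$ apart, while the whole chain has length at most $2r\lambda$. Hence

$$\lambda\ge\Big\lfloor\frac{l-1}2\Big\rfloor\ge\frac{N_j}4-1.\qquad\square$$

**Remark 5.3.** The lower bound is not caused by multiple solutions, or by the requirement that $R$ contain $\mathcal Q$. Given $r$, take an $8r$-snake with $m+1=N(K,8r/c)$ vertices. Let $\varphi:[-r,2r]\to K$ run along it during $[0,r]$ and be constant before and after. In Example 2.2, every $\mathcal Q_r(t)$ lies within $r$ of the snake, while $\mathcal Q_r(-r)$ and $\mathcal Q_r(2r)$ lie within $r$ of its two end points. For any $\lambda$-Lipschitz map contained in $\mathcal Q_r$, the same labelling argument gives $3r\lambda\ge6r\lfloor(m-1)/2\rfloor$. Hence $\lambda\ge N(K,8r/c)-3$.

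The two bounds can be summarized as follows.

**Corollary 5.4.** *Let $K$ be compact. Consider all solvable problems on $K$ such that:*

*i) the parameter set is a convex subset of a normed space;*

*ii) the gap function is 1-Lipschitz;*

*iii) there is a stable $r$-regularization for every $r>0$.*

*Let $\Lambda(K,r)$ be the infimum of the numbers $\lambda$ such that each of them has a $\lambda$-Lipschitz $r$-regularization. Then*

$$\tfrac14N(K,Cr)-1\ \le\ \Lambda(K,r)\ \le\ 8N(K,r)\qquad\forall\, r>0.$$

**Proof.** By compactness, $N(K,r-r')=N(K,r)$ for small $r'>0$. The upper bound follows from Corollary 4.3, applied to a stable $r'$-regularization with $\eta=r-r'$. The problem of Theorem 5.2 satisfies *iii)* by the connected case of Corollary 4.3, and it gives the lower bound. $\square$

Thus, as $r\to0$, $\Lambda(K,r)$ has the exact order $r^{-n}$ for every compact convex set of dimension $n$. If $K\subseteq C[0,1]$ is the set of 1-Lipschitz functions vanishing at $0$, then $\log\Lambda(K,r)$ has the exact order $1/r$, by the entropy estimate of [13]. We have made no attempt to optimize $C$.

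## 6. Single-valued approximate solutions

When the solution is unique, one may look for a Lipschitz selection of $\mathcal Q_r$ instead of a set-valued regularization. Continuous single-valued approximations are used, for instance, for parametric generalized Nash problems in [6]. We show that the analogue of Corollary 4.3 fails for them. The idea of deriving noncomputable geometric bounds from an unsolvable decision problem comes from quantitative topology; see Gromov [9] and Nabutovsky [19].

Let $T=[0,1]^2$ and $K=[0,1]^5$, both with the maximum norm. Let $\mathcal P$ be the class of problems with 1-Lipschitz gap and exactly one solution for each $t$. By Corollary 4.3, each of them has a $1/m$-regularization with Lipschitz constant $8(m+1)^5$.

**Theorem 6.1.** *For every integer $m\ge1$ there is a least positive integer $\Sigma(m)$ such that, for every problem in $\mathcal P$, the map $\mathcal Q_{1/m}$ has a single-valued $\Sigma(m)$-Lipschitz selection. No computable function bounds $\Sigma$ from above.*

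**Proof.** *Step 1. Finiteness.* The solution $\varphi$ of a problem in $\mathcal P$ has a compact graph, so it is continuous, and $g\le d(\cdot,G(\varphi))$. The nonempty compact subsets of $T\times K$ form a totally bounded space for the Hausdorff distance. Hence there are finitely many continuous maps $\varphi_i:T\to K$ such that every $G(\varphi)$ is within $1/(2m)$ of some $G(\varphi_i)$.

Approximate each $\varphi_i$ uniformly within $1/(2m)$ by a Lipschitz map into $K$. For every problem in $\mathcal P$, one of these finitely many maps is a selection of $\mathcal Q_{1/m}$.

*Step 2. Certificates for contractible loops.* By the Novikov–Boone theorem [20, Chapter 12], some finitely presented group has unsolvable word problem. It is the fundamental group of a finite connected two-dimensional simplicial complex $X$. By general position, we may realize $X$ in $K$ with rational vertices. No algorithm decides whether a closed edge path is contractible in $X$.

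Fix a rational $\theta\in\,]0,1]$ such that $X$ is a retract of $B(X,\theta)$. Fix also a finite set $X_0\subseteq X$ of rational points with $X\subseteq B(X_0,\theta/8)$.

Regard a closed path with $n\ge1$ edges as a map $\gamma:\partial T\to X$. It runs affinely through the edges along the bottom side, spending the time $1/n$ on each, and is constant on the other sides. This map is $n$-Lipschitz.

For a positive multiple $k$ of $n$, a *$k$-certificate* assigns a point $x(t)$ to each node $t$ of the grid of mesh $1/k$ in $T$, so that:

- $x(t)=\gamma(t)$ at the boundary nodes, and $x(t)\in X_0$ at the other nodes;
- $\|x(t)-x(t')\|\le\theta$ whenever $t$ and $t'$ are corners of the same cell.

The existence of a $k$-certificate can be decided by a finite search. If one exists, bilinear interpolation extends $\gamma$ to a continuous map from $T$ to $B(X,\theta)$, so $\gamma$ is contractible in $X$.

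*Step 3. The contradiction.* Suppose that $\Sigma\le\Phi$ for a computable integer-valued function $\Phi$. Given $\gamma$, put

$$m=\lceil16n/\theta\rceil,\qquad k=n\,\lceil8/\theta\rceil\,\Phi(m).$$

We claim that $\gamma$ has a $k$-certificate if it is contractible. This makes contractibility decidable, which is impossible.

Let $\pi$ be the radial projection onto $\partial T$ from the center of $T$. If $\gamma$ is contractible, there is a continuous $\varphi:T\to X$ which equals $\gamma\circ\pi$ within distance $1/4$ of $\partial T$. Since $\|\pi(t')-t'\|=d(t',\partial T)$, we have

$$\|\varphi(t')-\gamma(t)\|\le2n\|t'-t\|\qquad\text{for } t\in\partial T,\ \|t'-t\|\le1/4.$$

The problem associated with $\varphi$ in Example 2.2 belongs to $\mathcal P$. Let $v$ be a $\Phi(m)$-Lipschitz selection of $\mathcal Q_{1/m}$. For each $t$ there is $t'$ with $\|t-t'\|+\|v(t)-\varphi(t')\|\le1/m$. Therefore $d(v(t),X)\le\theta/8$ on $T$, and $\|v(t)-\gamma(t)\|\le2n/m\le\theta/8$ on $\partial T$.

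Put $x(t)=\gamma(t)$ at the boundary nodes, and choose $x(t)\in X_0$ within $\theta/4$ of $v(t)$ at the other nodes. For two corners of the same cell,

$$\|x(t)-x(t')\|\le\theta/4+\Phi(m)/k+\theta/4\le\theta.$$

So $x$ is a $k$-certificate. $\square$
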